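# Sampling Tame Gibbs Distributions at Subpolynomial Cost in the Inverse Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a black-box potential $f$ on $[0,1]^D$ are needed to sample from the density proportional to $e^{-\beta f}$, and to estimate its normalizing constant, when $\beta$ is large. For Lipschitz potentials the worst-case answer is about $\beta^D$. Our only structural assumption is that $f$ is *tame*, that is, definable in some o-minimal structure. This covers semialgebraic functions and the training losses of standard neural networks, and it allows kinks, jumps, several modes and singular sets of minimizers. We give a parameter-free algorithm whose cost on every tame potential is subpolynomial in the cost of rejection sampling. On every tame Lipschitz potential it reaches error $\varepsilon$ with $\varepsilon^{-2}(\beta/\varepsilon)^{o(1)}$ evaluations. We also prove that no fixed subpolynomial bound holds for sampling all tame potentials.

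## 1. Introduction

Let $\mathcal X=[0,1]^D$, and let $f:\mathcal X\to\mathbb R$ be an unknown potential, bounded below, that is accessible only through expensive evaluations. At inverse temperature $\beta\ge0$, its Gibbs density and partition function are

$$\pi_\beta(x)=\frac{e^{-\beta f(x)}}{Z_\beta},\qquad Z_\beta=\int_{\mathcal X}e^{-\beta f(x)}\,dx .$$

Tempered posteriors, PAC-Bayes posteriors and the exponential mechanism all have this form. An algorithm evaluates $f$ at no more than $n$ adaptively chosen points, and returns a point $\hat x$ and a number $\hat Z$. Its loss is

$$R_n(\beta)=\max\Big\{\,d_{\rm TV}\big(\mathrm{law}(\hat x),\pi_\beta\big),\ \ \mathbb E\big|\hat Z/Z_\beta-1\big|\,\Big\}.$$

The natural measure of difficulty is

$$\zeta_\beta=Z_\beta\,e^{\beta f_*}\in(0,1],\qquad f_*=\operatorname{ess\,inf}f .$$

Rejection sampling from the uniform distribution takes $1/\zeta_\beta$ evaluations on average, and plain Monte Carlo has loss at most $(n\zeta_\beta)^{-1/2}$. For Lipschitz $f$, the factor $1/\zeta_\beta$ can be of order $\beta^D$.

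The known ways to avoid a polynomial dependence on $\beta$ rely on convexity, a nondegenerate minimum, or derivatives of all orders. The loss of a ReLU network has none of these properties. To our knowledge, it has been open whether the polynomial dependence can be avoided for such potentials.

We show that it can be avoided for every tame potential. Our algorithm, Curved Box Search (CBS), knows nothing about $f$, and its evaluation points do not depend on $\beta$. For every tame $f$ and every $\eta>0$, it satisfies

$$R_n(\beta)\le C_{f,\eta}\,\frac{(n/\zeta_\beta)^{\eta}}{\sqrt n}\qquad\text{for all } n\ge 8 \text{ and } \beta\ge0. \tag{1}$$

Neither the dimension nor the smoothness enters the exponents. Section 6 shows that this dependence on $\zeta_\beta$ is the best possible for the class.

The result has two limits. It counts evaluations and makes no claim about running time. Also, the constant is not explicit, and it has to depend on $f$: a potential that is constant outside a hidden ball of radius $r$ can require order $r^{-D}$ evaluations.

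## 2. Background

Holzmüller and Bach (2025) determined the worst-case complexity for potentials of class $C^m$. Up to logarithmic factors, constant accuracy takes $\beta^{D/m}$ evaluations. Convex potentials need only polylogarithmically many in $\beta$ (Lovász and Vempala, 2006). At a unique nondegenerate minimum, proposals based on the Laplace approximation remain efficient as $\beta$ grows (Schillings et al., 2020). Wang et al. (2026) treat a unique minimum on the boundary of the domain. For several nondegenerate wells, Han et al. (2025) give bounds polynomial in $\beta$.

Degenerate minima are the rule in models with hidden units (Watanabe, 2009), and Hitchcock and Hoogland (2025) point out that existing guarantees for stochastic-gradient samplers fit them poorly. Volumes of semialgebraic sets can be computed to high precision when the defining formulas are given (Lairez et al., 2019). We have only function values. Table 1 summarizes the black-box results.

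**Table 1.** Approaches to low-temperature sampling.

| | smooth | nonsmooth |
|---|---|---|
| **convex, or one regular minimum** | Laplace proposals | log-concave samplers |
| **arbitrary minima** | interpolation, $\beta^{D/m}$ | **CBS**, $\beta^{o(1)}$ for tame Lipschitz $f$ |

Our approach is closest to nested sampling (Skilling, 2006), which reduces the problem to drawing uniform points from sublevel sets. The analysis of Chopin and Robert (2010) takes that step as given. MultiNest (Feroz et al., 2009) performs it heuristically, with a union of enlarged ellipsoids. CBS enlarges curved boxes instead, and we prove that their union is adequate.

Sublevel sets have also been learned for the purpose of optimization. The fast rates of Hashimoto et al. (2018) require a hypothesis class with a small disagreement coefficient, and the general upper bound of Malherbe and Vayatis (2016) is that of random search.

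We use three existing ideas:

- Ranking cells depth by depth, so that no modulus of continuity is needed, is the device of simultaneous optimistic optimization (Munos, 2011; Valko et al., 2013; Bartlett et al., 2019).
- The Jacobian argument of Lemma 3 is adapted from Katz and Rogers (2018).
- Lemmas 4 and 5 are elementary relatives of the Yomdin–Gromov parametrization (see Pila and Wilkie, 2006).

## 3. Algorithm

We write $|S|$ for Lebesgue measure and $Q=[-\frac12,\frac12]^D$. A *box of degree $p$* is a map $g:\mathbb R^D\to\mathbb R^D$ of the form

$$g(z)_i=r_iz_i+P_i(z_1,\dots,z_{i-1}),\qquad i=1,\dots,D,$$

where $r_i>0$ and $P_i$ is a polynomial of degree at most $p$. We identify $g$ with its vector of coefficients. It is a bijection with constant Jacobian $|g|=\prod_i r_i$. Its *body* is $[g]=g(Q)$, which has volume $|g|$, and its *enlargement* is $[g]^+=g(2Q)$.

### 3.1. Assumptions

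An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is. A *definable family* of sets consists of the fibres of one definable set, and likewise for functions. Anything described from definable objects by a formula with quantifiers over the reals is again definable.

**Assumption.** *The potential $f$ is bounded below and tame, meaning that it is definable in some o-minimal structure.*

The structure is used only in the analysis. A *lower set* is $\mathcal X$ or a set of the form $\{f<t\}$ or $\{f\le t\}$. The lower sets form a definable family.

### 3.2. Curved Box Search

CBS maintains a region $U$ whose volume is halved from one depth to the next. It samples $U$, finds the boxes of the current volume that are mostly filled with low points, and replaces $U$ by the union of their enlargements. The threshold for "low" is the most generous one that the volume quota allows. Repeating this step at a fixed depth lets the region travel along narrow valleys.

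> **Algorithm 1: CBS.**
> **Input:** budget $n\ge 8$. Let $\ell$ be the largest integer with $2\cdot4^\ell\ell^5\le n$. Put $B=2^\ell$ and $m=B\ell^2$.
>
> **Search.** For each degree $p=1,\dots,\ell$, start from $U=\mathcal X$. For each depth $h=\ell,\dots,\ell^2$, record $W_{p,h}=U$ and then perform the following round $B$ times.
>
> 1. Draw $x_1,\dots,x_m$ independently and uniformly from $U$, and evaluate $f$ at them.
> 2. Call a box $g$ of degree $p$ *$y$-approved* if $2^{-h-1}\le|g|\le2^{-h}$ and
> $$\frac1m\#\{i:\ x_i\in[g],\ f(x_i)\le y\}\ \ge\ \frac34\,\frac{|g|}{|U|}.$$
> Let $U(y)=\mathcal X\cap\bigcup\{[g]^+:\ g\text{ is }y\text{-approved}\}$.
> 3. Replace $U$ by $U(y)$ for the largest $y\in\{f(x_1),\dots,f(x_m)\}$ with $0<|U(y)|\le B2^{-h}$. If there is no such $y$, replace $U$ by $\mathcal X$.
>
> **Output.** Let $q$ be the average of the uniform densities on the recorded regions. Draw $B^2$ independent points $x_i'$ from $q$, with weights $e^{-\beta f(x_i')}/q(x_i')$. Return the mean weight as $\hat Z$. Return as $\hat x$ one of these points, chosen with probability proportional to its weight.

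CBS makes at most $B^2\ell^5+B^2\le n$ evaluations. It records at most $\ell^3$ regions, all semialgebraic. One of them is $\mathcal X$, so $q>0$ on $\mathcal X$. The search uses only the order of the observed values.

## 4. Analysis

We rely on four standard facts (van den Dries, 1998, Chapters 3, 5, 6 and 7).

- **F1 (uniform finiteness).** The members of a definable family have a bounded number of connected components.
- **F2 (choice).** From each nonempty member of a definable family one can select a point, as a definable function of the parameter.
- **F3 (cells).** A definable set is a finite disjoint union of $C^1$ cells, which can be chosen so that a given definable map is $C^1$ on each. A cell of $\mathbb R$ is a point or an open interval. A cell of $\mathbb R^{k+1}$ lies over a cell of $\mathbb R^k$. It is either the graph of a definable $C^1$ function or the open band between two such functions, which may be $\pm\infty$. In particular, a definable map is $C^1$ on an open set of full measure in its domain.
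- **F4 (VC property).** A definable family has finite VC dimension.

Fix a degree $p>D$ and put $\kappa=D/p$. All boxes in this section have degree $p$. The positive constants $c,C,M$ may change from line to line. In the lemmas they depend only on $p$, $D$ and the definable family under discussion.

We begin with the event on which the counts in step 2 are reliable.

**Lemma 1.** *In a given round, let $\mu$ be the uniform distribution on $U$ and $\hat\mu$ the empirical distribution of the sample. Put $\delta=1/(8\sqrt B)$. Let $\xi$ be the event that, in every round of degree $p$ and for every $T=[g]\cap S$ with $g$ a box and $S$ a lower set,*

$$\mu(T)-\hat\mu(T)\le\delta\sqrt{\mu(T)},\qquad \hat\mu(T)-\mu(T)\le\delta\sqrt{\hat\mu(T)} .$$

*Then $\mathbb P(\xi)\ge1-1/B$ for all large $n$.*

*Proof.* By F4, the sets $T$ have finite VC dimension $d$. Condition on the past and apply the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). A round fails with probability at most

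$$8(2m+1)^de^{-m\delta^2/4}=8(2m+1)^de^{-\ell^2/256}.$$

There are at most $B\ell^2$ rounds of degree $p$, and $\log m=O(\ell)$. A union bound gives the claim. ∎

The geometric lemmas all use the following consequence of tameness.

**Lemma 2.** *For a definable family of maps $\Phi:\Omega\to\mathbb R^k$ with $\Omega\subseteq\mathbb R^k$, there is $M$ such that every member satisfies $\int_\Omega|\det \mathrm d\Phi|\le M|\Phi(\Omega)|$.*

*Proof.* By F3, $\Phi$ is $C^1$ on an open set of full measure in $\Omega$. A point of this set with nonzero Jacobian is isolated in its fibre. By F1, each fibre has at most $M$ isolated points. The area formula gives the bound. ∎

We first use it to show that enlargement costs only a constant factor in volume, although infinitely many boxes of different shapes are enlarged at once.

**Lemma 3.** *For every lower set $S$, the union of $[g]^+$ over all boxes with $|[g]\cap S|\ge|g|/2$ is contained in a set of volume at most $C|S|$.*

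*Proof.* Let $x=g(z)$ with $z\in2Q$ and $g$ such a box. The set $T=Q\cap g^{-1}(S)$ has volume at least $1/2$ and lies within distance $2\sqrt D$ of $z$. Integrating in polar coordinates around $z$, we find a vector $e$ of length $2\sqrt D$ such that $\{s\in[0,1]:z+se\in T\}$ has measure at least $c$.

The curve $\gamma(s)=g(z+se)$ is polynomial of degree at most $p$, and $\gamma(0)=x$. The set $\{s\in[0,1]:\gamma(s)\in S\}$ has measure at least $c$ and, by F1, boundedly many components. It therefore contains an interval $I=[j/N,(j+1)/N]$, where the integer $N$ depends only on $f$, $D$ and $p$.

It remains to bound, for each of these $N$ intervals, the volume of the definable set

$$\Omega=\{\gamma(0):\ \gamma\text{ is a polynomial curve of degree at most }p,\ \gamma(I)\subseteq S\}.$$

By F2, choose such a curve $\gamma_x$ with $\gamma_x(0)=x$ for each $x\in\Omega$, definably in $x$ and $S$. For almost every $x$, the Jacobian $J(x,s)=\det\partial_x\gamma_x(s)$ is a polynomial in $s$ of degree at most $pD$, and $J(x,0)=1$. All norms on these polynomials are equivalent, so $\int_I|J(x,s)|\,ds\ge c$.

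For $s\in I$, the map $x\mapsto\gamma_x(s)$ takes values in $S$. Lemma 2 gives

$$c|\Omega|\le\int_I\int_\Omega|J(x,s)|\,dx\,ds\le M|S|. \qquad∎$$

Next we show that a tame set is almost filled by boxes of nearly its own volume. This requires a patch on which a tame function is smooth.

**Lemma 4.** *For a definable family of functions $\theta:[-\frac12,\frac12]^k\to[0,1]$ there is $c>0$ with the following property. Every member is $C^{p+1}$, with all partial derivatives of order at most $p+1$ bounded by $1/c$, on some open axis-parallel cube of side $c$.*

*Proof.* We first show that, in a definable family of subsets of the unit cube, every set $T$ of volume at least $b>0$ contains a cube of side $s$, where $s$ depends only on $b$ and the family. Put $T^0=T$ and

$$T^i=\{x:\ x+[0,s]e_i\subseteq T^{i-1}\}.$$

With $s$ as an extra parameter, these sets form definable families. By F1, every axis-parallel line meets them in at most $M$ intervals, with $M$ independent of $s$. Hence $|T^{i-1}\setminus T^i|\le Ms$. If $kMs<b$, then $T^k$ is nonempty, and each of its points is a corner of a cube of side $s$ in $T$.

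We now induct on the order $j$ of the derivatives, starting from the fact that $\theta$ is bounded. Suppose that the derivatives $\psi$ of order $j$ exist and are bounded by a constant on a cube of constant side. With that cube among the parameters, they form a definable family. Applying Lemma 2 on each axis-parallel line gives $\int|\partial_i\psi|\le C$ over the cube.

Consider the points near which all the $\psi$ are $C^1$ and at which all $|\partial_i\psi|\le C'$. By F3 and Markov's inequality, they fill at least half of the cube when the constant $C'$ is large enough. These sets of points form a definable family, so each contains a cube of constant side. This completes the induction step. ∎

Let $w(S)$ be the supremum of $|g|$ over the boxes with $[g]\subseteq S$, and $0$ if there is none. In a definable family, $w(S)$ is a definable function of the parameter. The volume $|S|$ need not be definable, and $w$ will serve as its substitute.

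**Lemma 5.** *For a definable family of sets $S\subseteq\mathcal X$ there is $C$ such that every member satisfies:*

1. *$|S|\le C\,w(S)^{1-\kappa}$;*
2. *for every $v\in(0,1]$, the bodies $[g]\subseteq S$ with $|g|=v$ cover $S$ up to a set of volume at most $Cv^{1-\kappa}$.*

*Proof.* Put $\kappa_k=(k-1)/(p+1)$. We prove by induction on $k$ that $w(S)\ge c|S|^{1+\kappa_k}$ in every definable family of subsets of $[0,1]^k$. This implies part 1, since $w\le1$ and $1/(1+\kappa_D)\ge1-\kappa$. For $k=1$ the claim follows from F1.

For $k>1$ and $s\in(0,1]$, let $T_s$ be the set of $x\in[0,1]^{k-1}$ whose fibre $\{y:(x,y)\in S\}$ contains a closed interval of length $s$. By F2, let $\theta(x)$ be the midpoint of such an interval, chosen definably. By F1 and Fubini's theorem,

$$|S|\le M\int_0^1|T_s|\,ds. \tag{2}$$

Suppose that $|T_s|>0$. By induction, $T_s$ contains the body of a $(k-1)$-dimensional box $g'$ with $|g'|\ge c|T_s|^{1+\kappa_{k-1}}$. The functions $\theta\circ g'$ form a definable family, indexed by $S$, $s$ and $g'$. By Lemma 4 and Taylor's theorem, there are a polynomial $P$ of degree at most $p$ and a closed subcube of side $cs^{1/(p+1)}$ on which $|\theta\circ g'-P|\le s/4$.

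Let $\phi$ be the scaling and translation that maps $[-\frac12,\frac12]^{k-1}$ onto this subcube. Then

$$g(z',z_k)=\Big(g'(\phi(z')),\ \tfrac s2z_k+P(\phi(z'))\Big)$$

is a box with body in $S$. Its volume shows that, for every $s$,

$$w(S)\ge c\,|T_s|^{1+\kappa_{k-1}}s^{1+\kappa_k}.$$

Define $s_0$ by $cs_0^{1+\kappa_k}=w(S)$, and put $\alpha=(1+\kappa_k)/(1+\kappa_{k-1})>1$. Then $|T_s|\le\min\{1,(s_0/s)^\alpha\}$. By (2), $|S|\le Ms_0\,\alpha/(\alpha-1)$, which completes the induction.

For part 2, the uncovered sets form a definable family indexed by $S$ and $v$. They satisfy $w\le v$, since a larger box could be shrunk to volume $v$ by decreasing $r_D$. Apply part 1 to this family. ∎

It remains to show that CBS can reach these boxes. We connect each of them to a large box by a short chain that stays inside small lower sets.

**Definition 1.** For $a\in\{0,\frac1p,\frac2p,\dots,1\}$ and $u\in(0,1]$, let

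$$E^a_u=\big\{x\in\mathcal X:\ w(\{f\le f(x)\})\le u^a\big\}.$$

These are lower sets. They increase with $u$, and they form a definable family because $a$ is rational. Every lower set of volume at most $u^a$ is contained in $E^a_u$. Conversely, $E^a_u$ is a nested union of sets with $w\le u^a$, so Lemma 5 gives

$$|E^a_u|\le Cu^{a(1-\kappa)}\le Cu^{a-\kappa}. \tag{3}$$

**Lemma 6.** *There are $C$ and $v_0\in(0,1]$ such that the following holds for every $a$. Let $g$ be a box with $|g|=v<v_0$ and $[g]\subseteq E^a_v$. Then there are boxes $g_\tau$, $0<\tau<v_0$, with $g_v=g$, $|g_\tau|=\tau$ and $[g_\tau]\subseteq E^a_\tau$. Moreover, for every $u<v_0$ and every integer $N\ge C|E^a_u|/u$, there are $u=\tau_0\ge\dots\ge\tau_N=u/2$ with*

$$[g_{\tau_{j+1}}]\subseteq[g_{\tau_j}]^+\qquad\text{for all }j<N.$$

*Proof.* There are finitely many values of $a$, so we may fix one.

*The path.* Split the definable set $\{(\tau,g):0<\tau\le1,\ |g|=\tau,\ [g]\subseteq E^a_\tau\}$ into $C^1$ cells, with $\tau$ as the first coordinate. The cells project to finitely many points and intervals of the $\tau$-axis. Choose $v_0$ below all these points and all positive endpoints of these intervals. The cell containing $(v,g)$ then projects onto an interval that contains $(0,v_0)$.

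Construct the coefficients of $g_\tau$ one at a time. Where the cell is a graph, follow the graph. Where it is a band, keep the relative position that $g$ has between the two walls. If only one wall is finite, keep the distance to it, and if neither is, keep the value. This gives a $C^1$ curve in the cell through $(v,g)$. As $(v,g)$ varies, these curves form a definable family.

*Its speed.* Consider the vector field and the speed

$$V_\tau(z)=(\mathrm dg_\tau(z))^{-1}\partial_\tau g_\tau(z),\qquad \sigma(\tau)=\max_{z\in2Q}\|V_\tau(z)\|_\infty .$$

The matrix $\mathrm dg_\tau$ is triangular, and its diagonal does not depend on $z$. Forward substitution gives

$$V_{\tau,i}(z)=b_iz_i+H_i(z_1,\dots,z_{i-1}),$$

where $b_i$ is a number and $H_i$ is a polynomial of degree at most $pD$.

On the finite-dimensional space of such fields, consider $\sum_{i,\pm}\int_{F_i^\pm}|V_i|$, where $F_i^\pm=Q\cap\{z_i=\pm\frac12\}$ are the facets of $Q$. For $D=1$ the integrals are point evaluations. This expression is a norm: if it vanishes, then $H_i\pm b_i/2\equiv0$, so $b_i=0$ and $H_i\equiv0$. Hence

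$$\sigma(\tau)\le C\sum_{i,\pm}\int_{F_i^\pm}|V_{\tau,i}|.$$

The map $(\tau,z)\mapsto g_\tau(z)$ on $(u/2,u)\times F_i^\pm$ has absolute Jacobian $\tau|V_{\tau,i}(z)|$, and it takes values in $E^a_u$. By Lemma 2, $\int_{u/2}^u\tau\sigma(\tau)\,d\tau\le C|E^a_u|$, and therefore

$$\int_{u/2}^u\sigma(\tau)\,d\tau\le C|E^a_u|/u .$$

*The chain.* For $N$ as in the statement, cut $[u/2,u]$ into $N$ pieces, on each of which $\int\sigma\le1/4$. Let $x\in[g_{\tau_{j+1}}]$ and $z(\tau)=g_\tau^{-1}(x)$. Differentiating $g_\tau(z(\tau))=x$ gives $z'(\tau)=-V_\tau(z(\tau))$. So $z$ starts in $Q$ at $\tau_{j+1}$ and moves at speed at most $\sigma$ while it is in $2Q$. It would have to travel at least $1/2$ to leave $2Q$. Thus $z(\tau_j)\in2Q$. ∎

We can now show that the recorded regions capture all lower sets of polynomially small volume at once.

**Theorem 1.** *Let $f$ be tame, $A\ge1$ and $\eta\in(0,1)$. For all large $n$, the following holds with probability at least $1-1/B$. For every lower set $S$ with $|S|\ge B^{-A}$, some recorded region $W$ satisfies*

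$$|W|\le B^{\eta}|S|\qquad\text{and}\qquad|S\setminus W|\le B^{\eta-1}|S| .$$

*Proof.* Put $\nu=\eta/5$ and fix $p$ so large that $\kappa(A+1)\le\nu$. Take $n$ so large that $\ell\ge\max\{p,A+1\}$, that $1/B<v_0$, and that $B^\nu$ exceeds the constants below. We work on the event $\xi$.

Given $S$, choose $v=2^{-h}$, with $h$ an integer, such that

$$B^{3\nu-1}|S|\le v<2B^{3\nu-1}|S| .$$

If $h\le\ell$, then $1\le2B^{3\nu}|S|$, and $W=\mathcal X$ works. So assume that $h>\ell$. Since $v\ge B^{-A-1}$, we have $h\le\ell^2$ and $v^{-\kappa}\le B^\nu$. By Lemma 5, the boxes of volume $v$ inside $S$ cover all of $S$ except a volume of at most

$$Cv^{1-\kappa}\le CB^{4\nu-1}|S|\le B^{\eta-1}|S| .$$

In particular, there is at least one such box. It suffices to prove that each such box $g$ satisfies

$$[g]\subseteq W_{p,h}\qquad\text{and}\qquad|W_{p,h}|\le2Bv, \tag{4}$$

because $2Bv\le4B^{3\nu}|S|\le B^\eta|S|$.

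Let $a$ be the largest element of $\{0,\frac1p,\dots,1\}$ with $|S|\le v^a$. Then $[g]\subseteq S\subseteq E_v^a$. Since $|S|>v$, we have $a<1$, and so $v^a\le|S|v^{-1/p}\le|S|v^{-\kappa}$. By (3), every $u\in[v,1/B]$ satisfies

$$\frac{|E_u^a|}{u}\le Cv^{a-\kappa-1}\le C\,\frac{|S|}{v}\,v^{-2\kappa}\le CB^{1-\nu}. \tag{5}$$

Take the path $g_\tau$ of Lemma 6. At a depth $k$ with $\ell\le k<h$, put $u=2^{-k}$ and $E=E^a_u$. By (5), the lemma provides a chain $\tau_0,\dots,\tau_B$ from $u$ to $u/2$. We claim that before round $j\in\{0,\dots,B-1\}$ of this depth,

$$[g_{\tau_j}]\subseteq U\qquad\text{and}\qquad|U|\le2Bu. \tag{6}$$

This holds at the first round of depth $\ell$, where $U=\mathcal X$.

Suppose that (6) holds before some round. Every box $g'$ with volume in $[u/2,u]$ has $\rho=|g'|/|U|\ge1/(4B)$, and so $\delta\le\sqrt\rho/4$. The event $\xi$ has two consequences.

- For $g'=g_{\tau_j}$ we have $\mu([g']\cap E)=\rho$, and hence $\hat\mu([g']\cap E)\ge\frac34\rho$.
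- Any such $g'$ with $\hat\mu([g']\cap E)\ge\frac34\rho$ has $\mu([g']\cap E)\ge\frac34\rho\,\big(1-\frac1{2\sqrt3}\big)\ge\frac12\rho$, and hence $|[g']\cap E|\ge|g'|/2$.

Let $y$ be the largest value observed in this round at a point of $E$. Since $E$ is a lower set, the sample points with value at most $y$ are exactly those in $E$. By the first consequence, $g_{\tau_j}$ is $y$-approved, and so $[g_{\tau_{j+1}}]\subseteq U(y)$. By the second, together with Lemma 3 and (5),

$$|U(y)|\le C|E|\le CB^{1-\nu}u\le Bu .$$

Step 3 therefore selects a threshold of at least $y$. The new region contains $U(y)$, hence $[g_{\tau_{j+1}}]$, and has volume at most $Bu$. This is (6) for the next round, also when that round is the first of depth $k+1$. After the last round of depth $h-1$ we obtain (4). ∎

Theorem 1 supplies the step that nested sampling takes as given. A uniform point of $W$ lies in $S$ with probability at least $B^{-\eta}/2$, and it is then nearly uniform on $S$. We now pass from lower sets to Gibbs distributions.

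**Theorem 2.** *Let $f$ be tame and bounded below. For every $\eta>0$ there is $C_{f,\eta}$ such that CBS satisfies (1).*

*Proof.* We may assume that $\eta<1$. Write $\pi=\pi_\beta$ and $\zeta=\zeta_\beta$. Let $Y_i=\pi(x_i')/q(x_i')$, and let $\bar Y=\hat Z/Z_\beta$ be their average. Given $q$, the $Y_i$ are independent with mean $1$, so $\mathbb E[\,|\bar Y-1|\mid q\,]\le2$.

For a Borel set $T$, let $\bar Y_T$ be the average of $Y_i\mathbf 1\{x_i'\in T\}$. Then $\mathbb E\bar Y_T=\pi(T)$ and $\mathbb P(\hat x\in T)=\mathbb E[\bar Y_T/\bar Y]$. Since $|\bar Y_T/\bar Y-\bar Y_T|\le|\bar Y-1|$, we get

$$R_n(\beta)\le\mathbb E|\bar Y-1|\le 2.$$

This proves (1) when $n$ is bounded or $\zeta<n^{-1/\eta}$.

Now let $n$ be large and $\zeta\ge n^{-1/\eta}$. Then $n\le B^3$, so $\zeta/B\ge B^{-A}$ with $A=1+3/\eta$. Condition on the event of Theorem 1, and put $K=\ell^3B^\eta$. Every lower set $S$ satisfies

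$$\int\big(\mathbf 1_S-K|S|\,q\big)_+\le B^{\eta-1}|S|+\zeta/B. \tag{7}$$

This is trivial if $|S|<\zeta/B$. Otherwise it holds because $q\ge1/(\ell^3|W|)\ge1/(K|S|)$ on the region $W$ given by Theorem 1.

The sets $S_s=\{e^{-\beta(f-f_*)}>s\}$ are lower sets. They satisfy $\zeta\pi=\int_0^1\mathbf 1_{S_s}\,ds$ almost everywhere, and $\zeta=\int_0^1|S_s|\,ds$. Integrating (7) over $s$ and dividing by $\zeta$ gives

$$\mathbb E\big[(Y_i-K)_+\mid q\big]=\int(\pi-Kq)_+\le2B^{\eta-1}.$$

Write $Y_i=\min\{Y_i,K\}+(Y_i-K)_+$. The first term has conditional variance at most $K$. Including the failure event of Theorem 1, we obtain

$$R_n(\beta)\le\frac{\sqrt K}{B}+4B^{\eta-1}+\frac2B\le7\ell^{3/2}B^{\eta-1}.$$

Finally, $B^2\le n<8B^2(\ell+1)^5$, so the right-hand side is at most $Cn^{\eta-1/2}$. ∎

## 5. The case of polynomially small $\zeta_\beta$

For the potentials met in learning, $1/\zeta_\beta$ is at most a power of $\beta$. Theorem 2 then becomes a statement about the temperature alone.

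**Corollary 1.** *Let $f$ be tame and bounded below. Assume one of the following:*

- *$f(x)-f_*\le L\|x-x^*\|^\alpha$ on $\mathcal X$, for some $x^*\in\mathcal X$ and $L,\alpha>0$;*
- *$f$ is semialgebraic, and possibly discontinuous.*

*Then for every $\eta>0$ there is $C$ such that $R_n(\beta)\le C(n\beta)^\eta/\sqrt n$ for all $n\ge8$ and $\beta\ge1$. In particular, CBS reaches loss $\varepsilon$ with $\varepsilon^{-2}(\beta/\varepsilon)^{o(1)}$ evaluations.*

*Proof.* We have $\zeta_\beta\ge e^{-1}|\{f\le f_*+1/\beta\}|$. In the first case, this set contains the part of $\mathcal X$ within distance $(L\beta)^{-1/\alpha}$ of $x^*$.

In the second case, the set is semialgebraic with positive volume, so it contains a ball. Its inradius is a positive, nonincreasing, semialgebraic function of $\beta$, and is therefore bounded below by a constant times a power of $1/\beta$.

In both cases $\zeta_\beta\ge c\beta^{-\lambda}$ for some $\lambda\ge1$. Apply Theorem 2 with $\eta/\lambda$ in place of $\eta$. ∎

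### 5.1. Examples

*Neural networks.* Every o-minimal structure extends to one that defines the exponential and the error function, namely its Pfaffian closure (Speissegger, 1999). Take any network built from ReLU, sigmoid, tanh, GELU and softmax units. Its squared, hinge or cross-entropy loss on a fixed data set is tame, and it is Lipschitz on any cube of weights. Corollary 1 applies, whatever the depth and however singular the set of minimizers.

*Discontinuous losses.* The squared loss of a network with threshold units, or of a regression tree with variable split points, is semialgebraic in the parameters. It falls under the second case of the corollary.

*Monotone distortions.* The proofs use only the family of lower sets. Theorems 1 and 2 therefore also hold for $\varphi\circ f$, where $f$ is tame and $\varphi$ is any strictly increasing function.

## 6. Lower bound

By Corollary 1, a budget of $n$ suffices for all $\beta\le n^A$, for every fixed $A$. The next theorem shows that no algorithm extends this range to a prescribed superpolynomial one, even among tame potentials with polynomially small $\zeta_\beta$. Taking $\beta_n=n^{\log n}$ rules out every polylogarithmic bound, even one whose exponent depends on $f$.

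We use a theorem of Le Gal (2010): for all $\theta$ in a residual subset of $C^\infty(\mathbb R)$, the restriction of $\theta$ to $[0,1]$ is tame. Here $C^\infty(\mathbb R)$ carries the Whitney topology, in which it is a Baire space.

**Theorem 3.** *Let $\log\beta_n/\log n\to\infty$. For each $n$, fix a randomized algorithm that makes $n$ evaluations and returns a point $\hat x_n$. There is a tame $f:[0,1]^2\to[0,1]$, with $\zeta_\beta\ge\beta^{-2}$ for all large $\beta$, such that*

$$\limsup_{n\to\infty}\,d_{\rm TV}\big(\mathrm{law}(\hat x_n),\pi_{\beta_n}\big)=1 .$$

*Proof.* Let $\Theta$ be the open set of $\theta\in C^\infty(\mathbb R)$ with $\frac13<\theta<\frac23$ on $[0,1]$. Put $f_\theta(x,y)=e^{-1/x}$ on the *valley*

$$\{(x,y)\in(0,1]\times[0,1]:\ |y-\theta(x)|\le e^{-1/x}\},$$

and $f_\theta=1$ elsewhere. By the theorems of Le Gal and Speissegger, $f_\theta$ is tame for a residual set of $\theta$.

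Write $L=\log\beta$. We have $f_*=0$, and the part of the valley with $1/(L+1)\le x\le1/L$ gives

$$\zeta_\beta\ge \frac{2}{e^2\beta L(L+1)}\ge\beta^{-2}$$

for large $\beta$. Let $G$ be the part of the valley with $x\le2/L$. Outside $G$ we have $f_\theta\ge\beta^{-1/2}$, so $\pi_\beta(G)\ge1-\beta^2e^{-\sqrt\beta}\to1$.

Now take $\beta=\beta_n$ and let $P_n(\theta)=\mathbb P(\hat x_n\in G)$. Let $O_N$ be the interior of

$$\{\theta\in\Theta:\ P_n(\theta)<1/N\text{ for some }n\ge N\}.$$

It suffices to prove that every $O_N$ is dense in $\Theta$. Baire's theorem then gives a tame $f_\theta$ with $\liminf_n P_n(\theta)=0$.

*A random perturbation.* Fix $\theta\in\Theta$. Cut $[2/L,4/L]$ into equal intervals $I_1,\dots,I_{n+1}$, numbered from right to left. Let $\chi_i$ be a rescaled copy of a fixed smooth step, equal to $1$ to the left of $I_i$ and to $0$ to its right. Let $\chi_0\equiv1$, and let $\chi$ be a fixed smooth, compactly supported cutoff equal to $1$ on $[0,1]$. With $s_0,\dots,s_{n+1}$ independent and uniform on $[0,1]$, put

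$$\theta_s=\theta+\beta^{-1/8}\,\chi\sum_{i=0}^{n+1}s_i\chi_i .$$

The $r$-th derivative of the perturbation is at most $C_r\beta^{-1/8}((n+2)L)^{r+1}$, which tends to $0$ for every $r$. The support stays in a fixed compact set. So any neighbourhood of $\theta$ contains all the $\theta_s$ once $n$ is large.

*The algorithm misses $G$.* Fix its random seed, and count the output as query $n+1$. Consider a modified run in which query $k$ receives the answer $1$ whenever its abscissa is at most $\min I_k$, and the true answer otherwise. Answer $k$ then depends only on $s_0,\dots,s_k$, so query $k$ depends only on $s_0,\dots,s_{k-1}$.

At an abscissa $x\le\min I_k$, the value $\theta_s(x)$ contains the independent term $\beta^{-1/8}s_k$, while the valley has half-width at most $\beta^{-1/4}$. So query $k$ has such an abscissa and lies in the valley with probability at most $2\beta^{-1/8}$. Outside these $n+1$ events, the modified and true runs agree, and the output is not in $G$. Hence

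$$\mathbb E_sP_n(\theta_s)\le2(n+1)\beta^{-1/8}\to0 .$$

*Stability.* Each query has at most two possible answers. For a fixed seed, only finitely many points can therefore ever be queried or returned. By varying $s_0$, we see that for almost every $s$ none of them satisfies $|y-\theta_s(x)|=e^{-1/x}$. The event $\hat x_n\in G$ is then unaffected by small uniform changes of $\theta_s$ on $[0,1]$. By Fubini's theorem and dominated convergence, $P_n$ is continuous at $\theta_s$ for almost every $s$.

For large $n$, some such $s$ has $P_n(\theta_s)<1/N$. Then $\theta_s\in O_N$, which proves density. ∎

## 7. Conclusion

For every tame potential, sampling a Gibbs distribution and estimating its partition function take a number of evaluations that is subpolynomial in the cost of rejection sampling. One algorithm achieves this without convexity, smoothness or any knowledge of the potential. For sampling, no fixed subpolynomial bound holds across the class. It remains open whether the running time can also be made subpolynomial, and whether polylogarithmically many evaluations suffice for every semialgebraic potential.
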